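\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Lg}{\mathcal{L}}
\newcommand{\bq}{\mathbf{q}}

\begin{document}

\title{A Short Backward Proof of the Verifier Criterion for Delay Coobservability of Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a discrete-event system (DES) is controlled over a network, its local supervisors must decide on the basis of late observations. Delay coobservability is the condition that these observations still suffice. For a deterministic finite plant, a specification given by a sub-automaton, and delays bounded by given numbers of events, Hou, Li, Ji, Wang, and Weng proved that the condition holds exactly when none of their verifiers reaches a bad state. We give a short, self-contained proof of this theorem, for the same verifiers and under the same assumptions. The proof reads the verifiers backward. The states that lead to a bad state along a fixed string form a Cartesian product, and its factors satisfy the same recursion as the delayed observations. One induction then treats both directions and all the verifiers. In the same setting, the proof also yields a verification algorithm whose worst-case number of operations has a bound independent of the delays. The previous bound was quadratic in the largest delay. Both bounds are exponential in the number of supervisors.
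\end{abstract}

\begin{IEEEkeywords}
DESs, delay coobservability, verification, backward reachability.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{upervisory} control under partial observation depends on whether a supervisor can tell the strings after which an event must be disabled from those after which it must be enabled. Observability \cite{LW} expresses this requirement for one supervisor, and coobservability \cite{RW} expresses it for several. Coobservability can be tested on a product automaton that follows the actual string together with one look-alike string for each supervisor \cite{RWi}.

In a networked DES, observations and commands may arrive late \cite{Lin,SL}. The corresponding requirement for decentralized nonblocking control is delay coobservability \cite{XuControl}. It asks that, whenever an event must be disabled, some supervisor that controls the event be sure of this for all admissible delays.

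Xu, Shu, and Lin \cite{XuVer} verified delay coobservability with one verifier for each combination of delays. Their complexity bound is exponential in the largest delay bound $\bar N$. Hou \emph{et al.} \cite{Hou} sorted the strings of the specification by length and used at most $\bar N+1$ verifiers for each controllable event. Their main theorem \cite[Theorem 2]{Hou} states that delay coobservability fails exactly when one of these verifiers reaches a bad state. It gives a complexity bound that is quadratic in $\bar N$. Their proof, the only one known to us, builds a run of the verifier forward from a collection of shortest confusable strings. It does so once for short plant strings and again for long ones.

In this paper, we prove the theorem by computing backward from the bad states. For a fixed string, the set of states that lead to a bad state is a Cartesian product, so each supervisor can be treated separately. The rule by which the verifiers handle delays then becomes a union with a fixed set. The same union appears when the delayed observations of a string are expanded by its first event. Comparing the two recursions gives the theorem, and no result of \cite{XuVer} or \cite{Hou} is assumed.

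The backward reading also shows that each vector of states needs to be visited only once. Consider a deterministic plant with event set $\Sigma$, a specification sub-automaton with state set $Q_H$, and $n$ supervisors with arbitrary delay bounds. We verify delay coobservability with $\mathcal{O}((n+1)|Q_H|^{n+1}|\Sigma|^2)$ operations on state vectors and counters, which is the bound of \cite{Hou} for zero delays.

The verifiers and the criterion are due to \cite{Hou}, and the sets $A_i$ below come from the augmented automata of \cite{XuVer}. Backward state estimates are a standard tool in the verification of opacity \cite{WL,YL}. Balun and Masopust \cite{BM} used breadth-first search to remove the step bound from the complexity of verifying $K$-step opacity, and our algorithm is in the same spirit. Here the transitions themselves change with the counter, which calls for an additional argument (Lemma \ref{lem:min}).

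Section II fixes the notation and recalls delay coobservability. Section III describes the verifiers and contains the whole proof of the theorem. Section IV derives the complexity bounds, and Section V concludes.

\section{Preliminaries}

\subsection{System model}

The plant is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$ with a partial transition function $\delta$, extended to strings as usual. Its generated language is $\Lg(G)$. Marked states play no role and are omitted. We write $\varepsilon$ for the empty string, $|s|$ for the length of $s$, and $\mathbb{N}=\{0,1,\ldots\}$.

The specification is a sub-automaton $H=(Q_H,\Sigma,\delta_H,q_0)$ of $G$; that is, $Q_H\subseteq Q$ and $\delta_H$ is a restriction of $\delta$. We abbreviate $\delta_H(x,u)$ to $x\cdot u$. A statement such as $x\cdot u\in Y$ includes the assertion that $x\cdot u$ is defined.

Supervisor $i\in\{1,\ldots,n\}$ observes the events in $\Sigma_{o,i}$ and controls those in $\Sigma_{c,i}$. The projection $P_i:\Sigma^*\to\Sigma_{o,i}^*$ erases all events outside $\Sigma_{o,i}$. Let $\Sigma_c=\bigcup_i\Sigma_{c,i}$ and $I^c(\sigma)=\{i:\sigma\in\Sigma_{c,i}\}$.

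\subsection{Delay coobservability}

Observations reach supervisor $i$ in order, with a delay of at most $N_{o,i}\in\mathbb{N}$ event occurrences. Its possible observations after $w\in\Sigma^*$ therefore form the set
\begin{equation}\label{eq:theta}
\Theta_i(w)=\{P_i(u): w=uv,\ |v|\le N_{o,i}\}.
\end{equation}
For a set $O$ of observations, let $\Theta_i^{-1}(O)=\{t\in\Lg(G):\Theta_i(t)\cap O\ne\emptyset\}$.

\begin{definition}[\cite{XuControl,Hou}]
A string $s\in\Lg(H)$ is a \emph{violation} for $\sigma\in\Sigma_c$ if $s\sigma\in\Lg(G)\setminus\Lg(H)$ and, for every $i\in I^c(\sigma)$,
\begin{equation}\label{eq:viol}
\Theta_i^{-1}(\Theta_i(s))\sigma\cap\Lg(H)\ne\emptyset.
\end{equation}
Given $G$ and the delay bounds, $\Lg(H)$ is \emph{delay coobservable with respect to (w.r.t.) $\sigma$} if there is no violation for $\sigma$. It is \emph{delay coobservable} if this holds for every $\sigma\in\Sigma_c$.
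\end{definition}

\section{Verification of Delay Coobservability}

Fix $\sigma\in\Sigma_c$. Number the supervisors so that $I^c(\sigma)=\{1,\ldots,l\}$, and let $N=\max\{N_{o,1},\ldots,N_{o,l}\}$. The index $i$ ranges over $1,\ldots,l$. A \emph{vector} is an element $\bq=(q,q_1,\ldots,q_l)$ of $Q_H^{l+1}$, and $\bq_0=(q_0,\ldots,q_0)$.

Let $B$ be the set of states of $H$ at which $\sigma$ is defined in $G$ but not in $H$. Let $A_i$ be the set of $x\in Q_H$ such that $x\cdot v\sigma$ is defined for some $v$ with $|v|\le N_{o,i}$. For $w\in\Sigma^*$, put
\begin{align*}
Z_0(w)&=\{x: x\cdot w\in B\},\\
Z_i(w)&=\{x:(\exists u)\ P_i(u)\in\Theta_i(w)\wedge x\cdot u\in A_i\},\\
Z(w)&=Z_0(w)\times Z_1(w)\times\cdots\times Z_l(w).
\end{align*}
These sets restate the definition of a violation, with arbitrary starting states in place of $q_0$.

\begin{lemma}\label{lem:viol}
A string $s$ is a violation for $\sigma$ iff $\bq_0\in Z(s)$.
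\end{lemma}

\begin{proof}
The condition $q_0\in Z_0(s)$ says that $s\in\Lg(H)$ and $s\sigma\in\Lg(G)\setminus\Lg(H)$. By \eqref{eq:theta}, condition \eqref{eq:viol} says that $uv\sigma\in\Lg(H)$ for some $u,v$ with $P_i(u)\in\Theta_i(s)$ and $|v|\le N_{o,i}$. This is the condition $q_0\in Z_i(s)$.
\end{proof}

The set $Z_i(w)$ can be computed by reading $w$ from right to left. For $Y\subseteq Q_H$ and $r\in\mathbb{N}$, define
\begin{align*}
U_i(Y)&=\{x:(\exists v)\ P_i(v)=\varepsilon\wedge x\cdot v\in Y\},\\
F_i(r)&=\begin{cases}A_i&\text{if } r\le N_{o,i},\\ \emptyset&\text{otherwise.}\end{cases}
\end{align*}
Note that $Y\subseteq U_i(Y)$ and $F_i(r+1)\subseteq F_i(r)$.

\begin{lemma}\label{lem:rec}
We have $Z_i(\varepsilon)=U_i(A_i)$. For $e\in\Sigma$ and $w\in\Sigma^*$, we have $Z_i(ew)=U_i(Y_i(e,w))$, where
\[
Y_i(e,w)=F_i(|ew|)\cup\{x: x\cdot P_i(e)\in Z_i(w)\}.
\]
\end{lemma}

\begin{proof}
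The first identity holds because $\Theta_i(\varepsilon)=\{\varepsilon\}$. By \eqref{eq:theta}, the set $\Theta_i(ew)$ consists of $P_i(e)\Theta_i(w)$, together with $\varepsilon$ if $|ew|\le N_{o,i}$. This extra $\varepsilon$ contributes $U_i(F_i(|ew|))$ to $Z_i(ew)$. Moreover, $P_i(u)\in P_i(e)\Theta_i(w)$ iff $u=vP_i(e)u'$ with $P_i(v)=\varepsilon$ and $P_i(u')\in\Theta_i(w)$. Such strings $u$ contribute $U_i(\{x: x\cdot P_i(e)\in Z_i(w)\})$.
\end{proof}

We now recall the verifiers of \cite{Hou}. All of them are parts of one graph, whose states are the pairs $(\bq,r)\in Q_H^{l+1}\times\mathbb{N}$. The counter $r$ is the number of plant events still to come. Component $i$ is \emph{frozen} at $(\bq,r)$ if $q_i\in F_i(r)$. There are two types of transitions, each present whenever its target is defined.
\begin{enumerate}
\item For $r\ge1$, the \emph{first-type} transition on $e\in\Sigma$ leads from $(\bq,r)$ to $(\bq',r-1)$, where $q'=q\cdot e$ and
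\[
q_i'=\begin{cases}q_i&\text{if } i \text{ is frozen at }(\bq,r),\\ q_i\cdot P_i(e)&\text{otherwise.}\end{cases}
\]
\item A \emph{second-type} transition replaces one component $q_i$ that is not frozen by $q_i\cdot e$, where $e\in\Sigma\setminus\Sigma_{o,i}$. It changes nothing else.
\end{enumerate}
A state $(\bq,r)$ is \emph{bad} if $r=0$ and $\bq\in B\times A_1\times\cdots\times A_l$.

For $0\le k<N$, the verifier $V_\sigma^k$ is the part of this graph reachable from $(\bq_0,k)$. The verifier $V_\sigma^N$ is the part reachable from $\Xi\times\{N\}$, where
\begin{align*}
\Xi=\{&(q_0\cdot t,\,q_0\cdot t_1,\ldots,q_0\cdot t_l):\\
&t,t_1,\ldots,t_l\in\Lg(H)\wedge(\forall i)\,P_i(t_i)=P_i(t)\}.
\end{align*}

\begin{remark}
Only the notation differs from \cite{Hou}. The state $(q,q_1,\ldots,q_l,d)$ of $V_\sigma^k$ there is $(\bq,k-d)$ here, and the condition $\sigma\in\Gamma^{aug}_{H,N_{o,i}}(q_i)$ there is, by definition, $q_i\in A_i$. Case $\mathrm{C}_5$ of \cite{Hou} says that $i$ is frozen. Cases $\mathrm{C}_1$ and $\mathrm{C}_3$ together say that $i$ is not frozen and $P_i(e)=e$. Cases $\mathrm{C}_2$ and $\mathrm{C}_4$ together say that $i$ is not frozen and $P_i(e)=\varepsilon$. The same holds for $\mathrm{D}_1,\ldots,\mathrm{D}_5$.
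\end{remark}

A path runs \emph{along} $w$ if the events of its first-type transitions spell $w$. Every path from $(\bq,r)$ to a bad state runs along a string of length $r$. The next proposition shows that the graph, traversed backward, carries out the recursion of Lemma \ref{lem:rec}.

\begin{proposition}\label{prop:box}
For every $w\in\Sigma^*$, the state $(\bq,|w|)$ reaches a bad state along $w$ iff $\bq\in Z(w)$.
\end{proposition}

\begin{proof}
Let $S_0,\ldots,S_l\subseteq Q_H$ satisfy $F_i(r)\subseteq S_i$ for all $i$. At counter $r$, the vectors that reach $S_0\times S_1\times\cdots\times S_l$ by zero or more second-type transitions are exactly those in
\begin{equation}\label{eq:close}
S_0\times U_1(S_1)\times\cdots\times U_l(S_l).
\end{equation}
Indeed, these transitions fix $q$ and move the $q_i$ one at a time, each by its own unobservable events, and component $i$ cannot be frozen before it enters $S_i$.

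We use induction on $|w|$. For $w=\varepsilon$, apply \eqref{eq:close} to $B\times A_1\times\cdots\times A_l$ with $r=0$. The result is $Z(\varepsilon)$ by Lemma \ref{lem:rec}.

Assume the claim for $w$, and let $r=|ew|$. A path along $ew$ consists of second-type transitions, then the first-type transition on $e$, and then a path along $w$. By hypothesis, the last part can end in a bad state iff it starts in $Z(w)$.

Consider the transition on $e$. By Lemma \ref{lem:rec},
\[
F_i(r)\subseteq F_i(|w|)\subseteq Z_i(w),
\]
so a frozen component always lands in $Z_i(w)$. A component that is not frozen lands there iff $q_i\cdot P_i(e)\in Z_i(w)$. Hence the vectors that this transition takes into $Z(w)$ are exactly those in
\[
Z_0(ew)\times Y_1(e,w)\times\cdots\times Y_l(e,w).
\]
Since $F_i(r)\subseteq Y_i(e,w)$, we may apply \eqref{eq:close} to this product. The result is $Z(ew)$ by Lemma \ref{lem:rec}.
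\end{proof}

It remains to account for the initial states of the verifiers.

\begin{theorem}[{\cite[Theorem 2]{Hou}}]\label{thm:main}
Let $G$ be a deterministic finite automaton, let $H$ be a sub-automaton of $G$, and let $N_{o,1},\ldots,N_{o,n}\in\mathbb{N}$. Then $\Lg(H)$ is delay coobservable w.r.t. $\sigma\in\Sigma_c$ iff none of $V_\sigma^0,\ldots,V_\sigma^N$ contains a bad state.
\end{theorem}

\begin{proof}
For $k<N$, Proposition \ref{prop:box} and Lemma \ref{lem:viol} show that $V_\sigma^k$ contains a bad state iff there is a violation of length $k$.

Let $|w|=N$ and $t\in\Sigma^*$. Since $N\ge N_{o,i}$, \eqref{eq:theta} gives $\Theta_i(tw)=P_i(t)\Theta_i(w)$. Thus $q_0\in Z_i(tw)$ iff $q_0\cdot t_i\in Z_i(w)$ for some $t_i$ with $P_i(t_i)=P_i(t)$. Also, $q_0\in Z_0(tw)$ iff $q_0\cdot t\in Z_0(w)$. Therefore
\[
\Xi\cap Z(w)\ne\emptyset\iff(\exists t)\ \bq_0\in Z(tw).
\]
By Proposition \ref{prop:box} and Lemma \ref{lem:viol} again, $V_\sigma^N$ contains a bad state iff there is a violation of length at least $N$.
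\end{proof}

\begin{remark}
In a forward run, $q_i$ has two meanings. It matches the current observation until it freezes, and an earlier observation afterward. To keep these apart, the proof in \cite{Hou} chooses a shortest confusable string and a switching time for each supervisor, and it follows the longest matching prefixes of all these strings simultaneously. This is the content of Claims 1 and 2 there, each proved in an appendix, and each converse needs a further argument. In the backward direction, the single condition $q_i\in Z_i(w)$ serves throughout, and every step is an equality of sets. The choices, the joint invariant, and the separate converses are no longer needed. The observation that a component may stop at the first suitable state \cite[Remark 1]{Hou} survives only in the sentence after \eqref{eq:close}.
\end{remark}

\begin{example}
Let $H$ have initial state $0$ and transitions $0\xrightarrow{\alpha}1\xrightarrow{\beta}2\xrightarrow{\alpha}3$ and $1\xrightarrow{\gamma}1$. Let $G$ have the additional transition $3\xrightarrow{\gamma}4$. Two supervisors control $\sigma=\gamma$, with $\Sigma_{o,1}=\{\alpha\}$, $\Sigma_{o,2}=\{\beta\}$, $N_{o,1}=1$, and $N_{o,2}=2$. Then $B=\{3\}$ and $A_1=A_2=\{0,1\}$. Lemma \ref{lem:rec} gives
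\[
\begin{array}{c|ccc}
w&Z_0(w)&Z_1(w)&Z_2(w)\\ \hline
\varepsilon&\{3\}&\{0,1\}&\{0,1\}\\
\alpha&\{2\}&\{0,1\}&\{0,1\}\\
\beta\alpha&\{1\}&\{0,1\}&\{0,1\}\\
\alpha\beta\alpha&\{0\}&\{0\}&\{0,1\}
\end{array}
\]
The last row shows that $\alpha\beta\alpha$ is a violation. The verifier $V_\gamma^2$ detects it because $(1,1,1)\in\Xi\cap Z(\beta\alpha)$.

If $N_{o,2}$ is lowered to $1$, then $F_2(2)=\emptyset$, and $Z_2(t\beta\alpha)=\emptyset$ for all $t$. Every string leading from $0$ to $3$ ends in $\beta\alpha$, so $\Lg(H)$ becomes delay coobservable w.r.t. $\gamma$.
\end{example}

\section{Computational Complexity}

As in \cite{Hou}, a transition is counted as one unit of work. Accordingly, an operation on a vector or a counter has unit cost. Let $\bar N=\max\{N_{o,1},\ldots,N_{o,n}\}$.

The verifier $V_\sigma^k$ has at most $(k+1)|Q_H|^{l+1}$ states, each with at most $(l+1)|\Sigma|$ outgoing transitions. Summing over $k$ and $\sigma$ recovers the bound of \cite{Hou},
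\begin{equation}\label{eq:old}
\mathcal{O}\Big((n+1)|Q_H|^{n+1}|\Sigma|^2\sum_{k=0}^{\bar N}(k+1)\Big).
\end{equation}

We now remove the sum from \eqref{eq:old}. Proposition \ref{prop:box} holds for strings of every length, so a backward search needs neither $\Xi$ nor a partition of $\Lg(H)$. Let
\[
\rho(\bq)=\min\{|w|:\bq\in Z(w)\},\qquad \min\emptyset=\infty.
\]
By Proposition \ref{prop:box}, this is the least $r$ for which $(\bq,r)$ reaches a bad state. By Lemma \ref{lem:viol}, a violation exists iff $\rho(\bq_0)<\infty$. The next lemma allows the search to keep only the least counter of each vector.

\begin{lemma}\label{lem:min}
If $(\bq,r)\to(\bq',r')$ is a transition and $\rho(\bq')<r'$, then $\rho(\bq)<r$.
\end{lemma}

\begin{proof}
Take $w$ with $\bq'\in Z(w)$ and $|w|<r'$. For a second-type transition, $r=r'$, and $\bq\in Z(w)$ because $U_i(Z_i(w))=Z_i(w)$. For a first-type transition on $e$, we have $|ew|<r$ and hence $F_i(r)\subseteq F_i(|ew|)$. Thus $q_i\in Y_i(e,w)$, whether or not $i$ is frozen. Also $q\in Z_0(ew)$, so $\bq\in Z(ew)$ by Lemma \ref{lem:rec}.
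\end{proof}

\medskip
\noindent\textbf{Algorithm 1} (backward search for the event $\sigma$).
\begin{enumerate}
\item Give label $0$ to all vectors in $B\times A_1\times\cdots\times A_l$, and set $r=0$.
\item While some vector has label $r$:
\begin{enumerate}
\item as long as there is a second-type transition $(\bq,r)\to(\bq',r)$ with $\bq$ unlabeled and $\bq'$ labeled $r$, give label $r$ to $\bq$;
\item give label $r+1$ to every unlabeled $\bq$ that has a first-type transition $(\bq,r+1)\to(\bq',r)$ with $\bq'$ labeled $r$;
\item increase $r$ by one.
\end{enumerate}
\item Accept iff $\bq_0$ is unlabeled.
\end{enumerate}

\begin{theorem}\label{thm:alg}
Under the assumptions of Theorem \ref{thm:main}, Algorithm 1 accepts iff $\Lg(H)$ is delay coobservable w.r.t. $\sigma$. It can be implemented with $\mathcal{O}((l+1)|Q_H|^{l+1}|\Sigma|)$ operations on vectors and counters. Hence, for any delay bounds, delay coobservability can be verified with $\mathcal{O}((n+1)|Q_H|^{n+1}|\Sigma|^2)$ such operations.
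\end{theorem}

\begin{proof}
No vector is labeled twice, so there are at most $|Q_H|^{l+1}$ rounds. If $\bq$ receives label $r$, then $(\bq,r)$ reaches a bad state, so $\rho(\bq)\le r$. In particular, a violation exists if $\bq_0$ is labeled.

Conversely, let $\rho(\bq_0)<\infty$, and take a path from $(\bq_0,\rho(\bq_0))$ to a bad state. Every state $(\bq,r)$ on it satisfies $\rho(\bq)\le r$. By Lemma \ref{lem:min}, a strict inequality would propagate back to the first state, which is impossible. So $\rho(\bq)=r$, and $\bq$ cannot receive a label below $r$.

The last vector of the path has label $0$. Suppose that $(\bq,r)\to(\bq',r')$ lies on the path and $\bq'$ receives label $r'$. After Step 2a or 2b of round $r'$, according to the type of the transition, $\bq$ has a label of at most $r$. This label must equal $r$. By induction backward along the path, $\bq_0$ is labeled.

For the cost, one backward breadth-first search in $H$, from the states where $\sigma$ is defined, gives all the sets $A_i$. The possible previous values of a component depend only on its index and value, the event, the type of transition, and whether the source counter is at most $N_{o,i}$. These lists can be tabulated with $\mathcal{O}((l+1)|Q_H||\Sigma|)$ operations. The second-type predecessors of a vector are read from the lists, and its first-type predecessors on an event form a product of $l+1$ lists. Using a queue, we enumerate the incoming transitions required by Steps 2a and 2b once for each labeled vector. This takes $\mathcal{O}((l+1)|\Sigma|)$ operations per vector and $\mathcal{O}(1)$ per transition.

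Since each target vector is treated once, the enumerated transitions remain distinct when their counters are erased. A second-type transition is then determined by $\bq$, $i$, and $e$. A first-type transition is determined by $\bq$, $e$, and the set $\{i:r\le N_{o,i}\}$. These sets are nested as $r$ varies, so there are at most $l+1$ of them. At most $(2l+1)|Q_H|^{l+1}|\Sigma|$ transitions are therefore enumerated. Summing over $\sigma\in\Sigma_c$ gives the last assertion.
\end{proof}

Table \ref{tab:cost} compares the three upper bounds. The entry for \cite{XuVer} is the transition count given in \cite[Section IV]{Hou}.

\begin{table}[h]
\centering
\caption{Upper bounds, without the common factor $(n+1)|Q_H|^{n+1}$.}
\label{tab:cost}
\begin{tabular}{ll}
\toprule
Approach & Remaining factor\\
\midrule
Xu \emph{et al.} \cite{XuVer} & $|\Sigma|^{\bar N+1}\prod_{j=1}^n(N_{o,j}+1)$\\
Hou \emph{et al.} \cite{Hou} & $|\Sigma|^2(\bar N+1)(\bar N+2)/2$\\
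Theorem \ref{thm:alg} & $|\Sigma|^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We have proved the verifier criterion of \cite{Hou} directly from the definition of delay coobservability. Along any string, the vectors that lead to a bad state form a product of backward state estimates, and one induction identifies this product. The same description shows that only the least counter of each vector matters. A single backward search per controllable event therefore decides the property, with an operation bound that does not involve the delays.

\begin{thebibliography}{11}

\bibitem{LW}
F. Lin and W. M. Wonham, ``On observability of discrete-event systems,'' \emph{Information Sciences}, vol. 44, no. 3, pp. 173--198, 1988.

\bibitem{RW}
K. Rudie and W. M. Wonham, ``Think globally, act locally: Decentralized supervisory control,'' \emph{IEEE Transactions on Automatic Control}, vol. 37, no. 11, pp. 1692--1708, 1992.

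\bibitem{RWi}
K. Rudie and J. C. Willems, ``The computational complexity of decentralized discrete-event control problems,'' \emph{IEEE Transactions on Automatic Control}, vol. 40, no. 7, pp. 1313--1319, 1995.

\bibitem{Lin}
F. Lin, ``Control of networked discrete event systems: Dealing with communication delays and losses,'' \emph{SIAM Journal on Control and Optimization}, vol. 52, no. 2, pp. 1276--1298, 2014.

\bibitem{SL}
S. Shu and F. Lin, ``Decentralized control of networked discrete event systems with communication delays,'' \emph{Automatica}, vol. 50, no. 8, pp. 2108--2112, 2014.

\bibitem{XuControl}
P. Xu, S. Shu, and F. Lin, ``Nonblocking and deterministic decentralized control for networked discrete event systems under communication delays,'' \emph{Discrete Event Dynamic Systems}, vol. 31, 2021.

\bibitem{XuVer}
P. Xu, S. Shu, and F. Lin, ``Verification of delay co-observability for discrete event systems,'' \emph{IEEE Transactions on Control of Network Systems}, vol. 7, 2020.

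\bibitem{Hou}
Y. Hou, Q. Li, Y. Ji, G. Wang, and C.-Y. Weng, ``A new approach for verification of delay coobservability of discrete-event systems,'' arXiv:2110.00265, 2021.

\bibitem{WL}
Y.-C. Wu and S. Lafortune, ``Comparative analysis of related notions of opacity in centralized and coordinated architectures,'' \emph{Discrete Event Dynamic Systems}, vol. 23, no. 3, pp. 307--339, 2013.

\bibitem{YL}
X. Yin and S. Lafortune, ``A new approach for the verification of infinite-step and $K$-step opacity using two-way observers,'' \emph{Automatica}, vol. 80, pp. 162--171, 2017.

\bibitem{BM}
J. Balun and T. Masopust, ``$K$-step opacity in discrete event systems: Verification, complexity, and relations,'' arXiv:2109.02158, 2021.

\end{thebibliography}

\end{document}
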